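# On the closed-loop failure rate of the Wiener kernel error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian Optimization (BO) certifies actions through error bounds for Gaussian Process regression. The Wiener kernel error bound has a constant confidence factor $\beta$, but it is derived for inputs that do not depend on the noise. We ask how often it fails at the actions an adaptive algorithm takes, weighting each step by its information gain. For the squared-exponential kernel, the long-run failure rate is at most $1/\beta^2$, and this is sharp: feedback can degrade the Gaussian tail to Chebyshev's, and no further. Whether this worst case requires knowledge of the unknown function depends on the kernel. For Matérn kernels with $\nu>1$, a single sampling rule reaches the rate $1/\beta^2$ on *every* function in the hypothesis space. For the squared-exponential kernel, every rule has the Gaussian failure rate on *almost every* function. The proof uses a sum rule for Gaussian Gram matrices that holds on all input sequences.

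## I. INTRODUCTION

When an unknown system is tuned by experiment, each trial has to respect constraints that are themselves being learned. Safe Bayesian Optimization (BO) models the constraint by a Gaussian Process (GP) and admits an action only if an error bound certifies it [2]. The standard bound for adaptively chosen inputs has a confidence factor that grows with the information gain [3]. In practice, this factor is often replaced by a constant, which voids the guarantee [4].

Molodchyk, Teutsch, and Faulwasser [1] split the GP posterior variance into a noise-induced part, the *Wiener kernel variance*, and an epistemic remainder. This gives a bound with the constant factor $\beta=\sqrt{2\ln(2/\delta)}$. Their proof treats the inputs and the test point as deterministic, and the uniform extension [5] also assumes deterministic inputs. In BO, however, both depend on the noise. Lower bounds for adaptive designs [6], [7] show that a constant factor cannot be valid in general, but they do not say how often it is wrong.

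In this work, we determine how often the Wiener kernel bound fails *at the executed actions*, under arbitrary feedback. For the squared-exponential kernel used in [1], the worst-case rate is exactly $1/\beta^2$. Yet any given algorithm has a rate below $\delta$, except on a negligible set of functions. Matérn kernels with $\nu>1$ behave in the opposite way: one algorithm defeats the bound on all functions at once. The positive result rests on the variance split of [1]. We prove that, for the squared-exponential kernel, the epistemic part accounts for a vanishing share of the information on every input sequence.

Section II collects preliminaries, and Section III defines the failure rate and reviews related work. The main results are in Section IV. Section V evaluates them for the parameters of [1], and Section VI concludes.

*Notation.* The Reproducing Kernel Hilbert Space (RKHS) of a kernel $k$ is $\mathcal H_k$, with norm $\|\cdot\|$, and $\|g\|_V^2\doteq\langle g,Vg\rangle$. The standard Gaussian distribution function is $\Phi$. We write $b_t\sim c_t$ if $b_t/c_t\to1$. Constants $C$ may change from line to line.

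## II. PRELIMINARIES

### A. Wiener Kernel Regression

Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior, and let $k$ be continuous with $k(x,x)>0$. A function $f\in\mathcal H_k$ is observed through
$$y_t=f(x_t)+\sigma_M\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1),\quad\sigma_M>0.$$
Put $\phi(x)\doteq k(\cdot,x)/\sigma_M$, $\phi_t\doteq\phi(x_t)$, $\Sigma_t\doteq\sum_{s\le t}\phi_s\otimes\phi_s$, and $V_t\doteq I+\Sigma_t$. The error $h_t\doteq\mu_t-f$ of the GP mean satisfies
$$V_th_t=\textstyle\sum_{s\le t}\xi_s\phi_s-f.\tag{1}$$
After $t$ observations, the posterior variance is given by
$$\frac{\sigma_{\rm GP}^2(x)}{\sigma_M^2}=\|\phi(x)\|^2_{V_t^{-1}}=\min_{q\in\mathbb R^t}\Big(|q|^2+\big\|\phi(x)-\textstyle\sum_sq_s\phi_s\big\|^2\Big).\tag{2}$$
At the minimizer, the first term is $\sigma_{\rm WK}^2(x)/\sigma_M^2$, where $\sigma^2_{\rm WK}$ is the Wiener kernel variance. The second term is $\|V_t^{-1}\phi(x)\|^2$.

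For deterministic inputs, fixed $x$, and $\|f\|\le B$, [1, Thm. 1] states that $|h_t(x)|\le\eta_{\rm WK}(x)$ with probability at least $1-\delta$, where
$$\eta_{\rm WK}\doteq B\sqrt{\sigma_{\rm GP}^2-\sigma_{\rm WK}^2}+\beta\,\sigma_{\rm WK},\qquad\beta\doteq\sqrt{2\ln(2/\delta)}>1.$$

### B. Kernels and Martingale Bounds

For the *squared-exponential (SE) kernel*, we measure $x$ in units of the length scale, so that $k(x,x')=\sigma_{\rm SE}^2e^{-|x-x'|^2/2}$. The functions
$$e_\alpha(x)\doteq\sigma_{\rm SE}\,x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H_k$ [16]. For the *Matérn kernel* of smoothness $\nu$ on $[0,1]^d$, $\mathcal H_k$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm [19].

We define the information gain, the effective dimension, and the error energy by
$$\Gamma_t\doteq\ln\det V_t,\qquad d_{\rm eff}(t)\doteq\operatorname{tr}(\Sigma_tV_t^{-1})\le\Gamma_t,\qquad Q_t\doteq\|h_t\|_{V_t}^2.$$
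We use two known facts, both valid for adaptive inputs.

- **(M1)** [8, Lem. 2] Let $\epsilon_t$ be martingale differences with bounded conditional variance, and let $b_t$ be predictable. For every $\gamma>1/2$, almost surely $\sum_{t\le T}b_t\epsilon_t=O\big(1+(\sum_{t\le T}b_t^2)^\gamma\big)$.
- **(M2)** [3, Ch. 3] With probability at least $1-\delta'$, we have $\sqrt{Q_t}\le\|f\|+\sqrt{\Gamma_t+2\ln(1/\delta')}$ for all $t$.

## III. PROBLEM STATEMENT: FAILURES IN CLOSED LOOP

A *sampling rule* chooses $x_t$ as a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed. This covers the safe BO algorithm of [1] with any acquisition function. Using the first $t-1$ observations, define
$$v_t\doteq\frac{\sigma^2_{\rm GP}(x_t)}{\sigma_M^2},\qquad \pi_t\doteq1-\frac{\sigma^2_{\rm WK}(x_t)}{\sigma^2_{\rm GP}(x_t)},\qquad z_t\doteq\frac{h_{t-1}(x_t)}{\sigma_{\rm GP}(x_t)}.$$
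We call $\pi_t$ the *epistemic share*. The bound fails at step $t$ exactly if
$$|z_t|>\vartheta_t\doteq B\sqrt{\pi_t}+\beta\sqrt{1-\pi_t}.$$
Throughout, $B\ge0$ is fixed. None of our results requires $\|f\|\le B$.

**Definition 1 (Failure rate).** Let $a_t\doteq v_t/(1+v_t)$ and $A_T\doteq\sum_{t\le T}a_t$. For a sequence $(b_t)$, put $\operatorname{Av}_T(b_t)\doteq A_T^{-1}\sum_{t\le T}a_tb_t$. The failure rate is
$$\mathcal R_T\doteq\operatorname{Av}_T\big(\mathbb 1\{|z_t|>\vartheta_t\}\big).\qquad\square$$

Asymptotically, $a_t$ is the information $\Gamma_t-\Gamma_{t-1}=\ln(1+v_t)$ gained at step $t$. Some weighting is needed for a pathwise limit. If a single action is repeated forever, the ordinary failure frequency does not converge, while $a_t\sim1/t$ gives the usual logarithmic average. For deterministic inputs and $\|f\|\le B$, [1] yields $\mathbb E[\mathcal R_T]\le\delta$.

**Definition 2 (Almost every function [17]).** A property holds for *almost every* $f\in\mathcal H_k$ if there is a random $f_1\in\mathcal H_k$ such that, for every fixed $f_0\in\mathcal H_k$, the function $f_0+f_1$ has the property with probability one. □

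This notion, called prevalence, extends "Lebesgue almost everywhere" to infinite dimensions. Table I summarizes our results.

**TABLE I.** Almost sure behavior of $\limsup_T\mathcal R_T$.

| | SE kernel | Matérn kernel, $\nu>1$ |
|---|---|---|
| Every rule, every $f$ | $\le1/\beta^2$ | $\le1/\min\{B,\beta\}^2$ |
| Supremum over rules, for given $f$ | $=1/\beta^2$ | $\ge1/\beta^2$ |
| Rule chosen before $f$ | $=2\Phi(-\beta)$ for every rule and almost every $f$ | $\ge1/\beta^2$ for one rule and every $f$ |

**Remark 1 (Overview of related results).** Lattimore [6] and Hu and Simchi-Levi [7] show, for specially chosen kernels, that adaptive confidence intervals must widen with the information gain. In finite dimensions, classical intervals are asymptotically valid under the stability condition of Lai and Wei [8], and can be invalid without it [10].

Several of our tools have known origins. Lemma 1.c) is the kernel form of the least-squares energy balance in [8], [9], and Lemma 1.b) is an elliptical potential identity, cf. [20]. The design (7) generalizes the inconsistency example [8, Ex. 1]. Averaging over the unknown to neutralize feedback is due to Woodroofe [11], and pathwise Bayesian calibration to Dawid [12]. The weights $a_t$ come from almost sure central limit theorems for martingales [13].

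Bayesian calibration alone says nothing about our setting, since the GP prior assigns probability zero to an infinite-dimensional $\mathcal H_k$. Indeed, its conclusion is false on the Matérn RKHS (Theorem 3). □

## IV. MAIN RESULTS

We first bound the failure rate, then construct rules that reach the bound, and finally treat almost every function.

**Lemma 1 (Balance equations).** For every rule and every $f\in\mathcal H_k$:

a) $v_t\to0$ and $A_T\sim\Gamma_T\to\infty$;

b) $\sum_{t\le T}a_t\pi_t=d_{\rm eff}(T)$;

c) almost surely, $Q_T+\sum_{t\le T}a_tz_t^2\sim\Gamma_T$. □

*Proof.* a) Partition $\mathcal X$ into finitely many sets on which $\phi$ varies by at most $\epsilon$. For all but finitely many $t$, the set containing $x_t$ has already been visited $\epsilon^{-2}$ times. Uniform weights on these visits in (2) give $v_t\le2\epsilon^2$. Moreover, $v_t\ge\|\phi_t\|^2/\|V_{t-1}\|\ge1/(Ct)$, and $\Gamma_T=\sum_{t\le T}\ln(1+v_t)$.

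b) The Sherman–Morrison formula gives $\operatorname{tr}(V_{t-1}^{-1}-V_t^{-1})=\|V_{t-1}^{-1}\phi_t\|^2/(1+v_t)=a_t\pi_t$. Sum over $t$.

c) Applying the same formula to (1) and summing yields
$$Q_T+\sum_{t\le T}a_tz_t^2=\|f\|^2+\sum_{t\le T}a_t\xi_t^2+2\sum_{t\le T}\frac{\sqrt{v_t}\,z_t}{1+v_t}\,\xi_t.\tag{3}$$
By (M1), the first sum on the right is $(1+o(1))A_T$, and the second is $O(1+(\sum a_tz_t^2)^{2/3})$. ∎

The suprema of $d_{\rm eff}$ and $\Gamma$ over all designs are known [14], but they do not compare the two quantities on a given design. The next lemma does. Its proof adapts the commutator method used for eigenvalues of Schrödinger operators [15].

**Lemma 2 (Sum rule for the SE kernel).** Let $k$ be the SE kernel, $R\doteq\max_{\mathcal X}|x|$, and $P_\alpha\doteq\langle e_\alpha,\Sigma_TV_T^{-1}e_\alpha\rangle\in[0,1]$. For all inputs $x_1,\dots,x_T$,
$$\sum_\alpha|\alpha|P_\alpha\le R^2d_{\rm eff}(T)+\frac d2\,\Gamma_T.\tag{4}$$
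Consequently, $d_{\rm eff}(T)\le C\,\Gamma_T^{d/(d+1)}$ with $C=C(R,d)$, and $\operatorname{Av}_T(\pi_t)\to0$ on every input sequence. □

*Proof.* Let $\mathbf 1_i$ be the $i$th unit multi-index, and define $L_ie_\alpha\doteq\sqrt{\alpha_i}\,e_{\alpha-\mathbf 1_i}$. Expanding in the basis shows that $L_i\phi(x)=x_i\phi(x)$. For $\psi$ in the span of the $\phi_t$, it also gives
$$\textstyle\sum_i\|L_i\psi\|^2=\sum_\alpha|\alpha|\langle\psi,e_\alpha\rangle^2,\qquad\|L_i^*\psi\|^2=\|L_i\psi\|^2+\|\psi\|^2.\tag{5}$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Sigma_T$, with orthonormal eigenvectors $\psi_j$. The matrix $E_{tj}\doteq\langle\phi_t,\psi_j\rangle/\sqrt{\lambda_j}$ has orthonormal columns. Put
$$X^i_{jn}\doteq\textstyle\sum_tx_{t,i}E_{tj}E_{tn},\qquad W_{jn}\doteq\sum_i(X^i_{jn})^2.$$
Then $W$ is symmetric, and $\sum_jW_{jn}\le R^2$ by Bessel's inequality. From $L_i\Sigma_T=\sum_tx_{t,i}\,\phi_t\otimes\phi_t$ we get $\langle\psi_j,L_i\psi_n\rangle=X^i_{jn}\sqrt{\lambda_j/\lambda_n}$. Since $L_i$ preserves the range of $\Sigma_T$,
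$$\sum_i\|L_i\psi_n\|^2=\sum_jW_{jn}\frac{\lambda_j}{\lambda_n},\qquad\sum_i\|L_i^*\psi_n\|^2\ge\sum_jW_{jn}\frac{\lambda_n}{\lambda_j}.$$
Thus (5) implies $\sum_jW_{jn}(\lambda_n/\lambda_j-\lambda_j/\lambda_n)\le d$. Multiply by $\ln(1+\lambda_n)$ and sum over $n$. Writing $r\doteq\lambda_j/\lambda_n\ge1$ for $j<n$, we obtain
$$\sum_{j<n}W_{jn}\Big(r-\frac1r\Big)\ln\frac{1+\lambda_j}{1+\lambda_n}\le d\,\Gamma_T.$$
With $\varrho_n\doteq\lambda_n/(1+\lambda_n)$, the logarithm equals $\ln(1-\varrho_n+\varrho_nr)\ge\varrho_n\ln r\ge2\varrho_n\frac{r-1}{r+1}$. Hence
$$\sum_{j<n}W_{jn}\,\varrho_n\frac{(r-1)^2}{r}\le\frac d2\,\Gamma_T.\tag{6}$$

By (5), the left side of (4) is
$$\sum_n\varrho_n\sum_jW_{jn}\frac{\lambda_j}{\lambda_n}=\sum_n\varrho_n\sum_jW_{jn}+\sum_{j<n}W_{jn}\Big[\varrho_n(r-1)-\varrho_j\Big(1-\frac1r\Big)\Big].$$
The first term is at most $R^2d_{\rm eff}(T)$. As $\varrho_j\ge\varrho_n$, the second is bounded by (6). This proves (4).

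Finally, at most $\ell^d$ multi-indices have $|\alpha|<\ell$. Hence $d_{\rm eff}(T)=\sum_\alpha P_\alpha\le\ell^d+(R^2+d/2)\Gamma_T/\ell$. Take $\ell=\lceil\Gamma_T^{1/(d+1)}\rceil$ if $\Gamma_T\ge1$, and use $d_{\rm eff}\le\Gamma_T$ otherwise. The last claim follows from Lemma 1. ∎

By the rates in [14], the exponent $d/(d+1)$ cannot be lowered.

**Theorem 1 (Chebyshev bound in closed loop).** For every kernel, every rule, and every $f\in\mathcal H_k$, almost surely $\limsup_T\mathcal R_T\le1/\min\{B,\beta\}^2$. For the SE kernel and any $B\ge0$, almost surely
$$\limsup_T\mathcal R_T\le1/\beta^2.\qquad\square$$

*Proof.* Lemma 1 gives $\limsup_T\operatorname{Av}_T(z_t^2)\le1$. Since $\vartheta_t\ge\min\{B,\beta\}$, Markov's inequality proves the first claim. If $\pi_t\le\epsilon$, then $\vartheta_t^2\ge(1-\epsilon)\beta^2$. Therefore
$$\mathcal R_T\le\frac{\operatorname{Av}_T(\pi_t)}{\epsilon}+\frac{\operatorname{Av}_T(z_t^2)}{(1-\epsilon)\beta^2}.$$
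Apply Lemma 2 and let $\epsilon\to0$. ∎

Next, we show that feedback can dictate the errors, subject only to this second-moment constraint. A *script* is a bounded deterministic sequence $(\zeta_t)$ with
$$\frac1{\ln T}\sum_{t\le T}\frac{\zeta_t^2}t\to m<1.$$
Put $p\doteq m/(1-m)$, $\tau_t\doteq\ln(t+1)$, and $U_t\doteq t^{-1/2}\sum_{s\le t}\xi_s$. Starting from $u_1=0$, and with $\bar u_t$ the mean of $u_1,\dots,u_t$, let
$$u_{t+1}=\bar u_t+\Delta_t,\qquad\Delta_t\doteq\tau_t^p\,(\zeta_{t+1}-U_t)/\sqrt t.\tag{7}$$
If this would give $|u_{t+1}|>1$, we *reset*: we put $u_{t+1}=\dots=u_{2t}=0$ and then resume (7).

Fix $\kappa\in(1,2)$. A *$C$-regular model* is a Hilbert space with continuous linear functionals $g\mapsto g[u]$, $u\in[-1,1]$, such that for each $u'\in[-1,1]$:

- i) every $g$ has a slope $b$ with $|g[u]-g[u']-b(u-u')|\le C\|g\|\,|u-u'|^\kappa$ for all $u$;
- ii) there are *test elements* $g_0,g_1$ of norm at most $C$ with $|g_i[u]-(u-u')^i|\le C|u-u'|^3$ for all $u$.

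In such a model, $v_t$ and $\pi_t$ are defined through (2), with $\phi_t$ representing $g\mapsto g[u_t]$.

**Lemma 3 (Scripted design).** For almost every $(\xi_t)$, we have $\sum_{s\le t}U_s^2/s\sim\ln t$, and the following hold as $t\to\infty$, for every $C$ and uniformly over $C$-regular models.

a) $t\,v_t\to1$ and $\pi_t\to0$.

b) $\sqrt t\,h[u_{t+1}]=\zeta_{t+1}+o(1+|U_t|)$, uniformly over all $h$ that satisfy, for the test elements $g$,
$$\|h\|^2+\sum_{s\le t}h[u_s]^2\le C\tau_t,\qquad\Big|\sum_{s\le t}(\xi_s-h[u_s])\,g[u_s]\Big|\le C\sqrt{\tau_t}.\quad\square\tag{8}$$

The proof is in the Appendix.

**Theorem 2 (Sharpness for the SE kernel).** Let $k$ be the SE kernel and $f\in\mathcal H_k$. For every script, there is a rule under which $z_t-\zeta_t\to0$ and $\vartheta_t\to\beta$ in probability. For every rational $\theta\in(0,1/\beta^2)$, there is a rule under which $\mathcal R_T\to\theta$ almost surely. □

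*Proof.* Let $x(u)$, $u\in[-1,1]$, be an affinely parametrized segment in $\mathcal X$. The rule recovers $\xi_t=(y_t-f(x_t))/\sigma_M$ and plays $x_t=x(u_t)$ according to (7).

The model $g[u]\doteq g(x(u))/\sigma_M$ on $\mathcal H_k$ is regular. Property i) holds because the norm controls second derivatives. Property ii) holds because a quadratic polynomial times $e^{-|x|^2/2}$ can match any second-order Taylor polynomial along the segment.

Lemma 3.a) gives $a_t\sim1/t$, $\Gamma_t\sim\ln t$, and $\vartheta_t\to\beta$. Hence $Q_t=O(\tau_t)$ by Lemma 1.c), which is the first condition in (8) for $h=h_t$. The second follows from (1), which can be written as
$$\textstyle\sum_{s\le t}(\xi_s-h_t[u_s])\,g[u_s]=\langle f+h_t,g\rangle.\tag{9}$$
Thus $z_{t+1}=\zeta_{t+1}+o(1+|U_t|)$ almost surely. Since $U_t$ is standard Gaussian, the first claim follows. Since $\operatorname{Av}_T(U_{t-1}^2)$ is bounded, we also have $\operatorname{Av}_T((z_t-\zeta_t)^2)\to0$ almost surely.

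For the second claim, choose $\beta'>\beta$ with $\theta\beta'^2<1$. Take a periodic script that equals $-\beta'$ on a fraction $\theta$ of the steps and $0$ on the rest. ∎

These failures underestimate $f$, which is the dangerous direction for the constraint $f\le0$. However, the rule is tailored to $f$. For Matérn kernels, a rule can learn enough about $f$ at a negligible cost in information.

**Theorem 3 (One rule for all Matérn functions).** Let $k$ be a Matérn kernel with $\nu>1$ on $\mathcal X=[0,1]^d$. There is a single rule such that, for every $f\in\mathcal H_k$, almost surely
$$\limsup_T\mathcal R_T\ge1/\beta^2.$$
Equality holds if $B\ge\beta$. □

*Proof.* The rule runs in stages of deterministic length. We construct stage $j$ so that, whenever $\|f\|\le j$, the stage ends with $\mathcal R_T\ge1/\beta^2-1/j$ with probability at least $1-2^{-j}$. The Borel–Cantelli lemma and Theorem 1 then finish the proof.

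Fix a periodic script as in Theorem 2, an integer $J$, and $\epsilon\in(0,1)$. The stage has one more parameter $n$. The symbols $O_P$ and $o_P$ refer to $n\to\infty$, uniformly over $\|f\|\le j$.

*Step 1: Local approximation.* Fix $1<\kappa<\min\{\nu,2\}$. Let $\Pi$ denote interpolation by polynomials of degree less than $\nu+d/2$ on a fixed unisolvent set $Z\subset[0,1]^d$. Partition $\mathcal X$ into cubes $I=x_I+n^{-2}[0,1]^d$, and put $g_I(w)\doteq g(x_I+n^{-2}w)$ and $N\doteq\lceil n^{4\nu}\rceil$. Let $|g|_I$ be the Sobolev seminorm of order $\nu+d/2$ on $I$. The Bramble–Hilbert lemma, including its fractional version [18], and the Sobolev embedding into the Hölder space $C^\kappa$ give
$$\sqrt N\,\|g_I-\Pi g_I\|_{C^\kappa}\le C|g|_I,\qquad\textstyle\sum_I|g|_I^2\le C\|g\|^2.\tag{10}$$

*Step 2: The rule.* Draw $I$ uniformly. With probability tending to one, it contains no earlier action. Sample each point of $x_I+n^{-2}Z$ exactly $n^2N$ times, and let $\hat f$ be the polynomial interpolating the sample means. By (10), $|f|_I=O_P(1/n)$, and so
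$$\sqrt N\sup_I|f-\hat f|=O_P(1/n).\tag{11}$$

Fix $J$ disjoint closed balls in $(0,1)^d\setminus Z$, each with a segment in its interior, and map them into $I$. On each segment $x(u)$ in turn, run $n$ *rounds* of (7). Round $t$ plays $x(u_t)$ exactly $N$ times. If $\bar y$ is its mean output, the rule uses
$$\hat\xi_t\doteq\sqrt N\,\big(\bar y-\hat f(x(u_t))\big)/\sigma_M$$
in place of $\xi_t$ in (7).

By (11), each $\hat\xi_t$ is a fresh standard Gaussian variable plus a predictable shift that is uniformly $O_P(1/n)$. Given $I$ and $\hat f$, the relative entropy of these $Jn$ variables with respect to i.i.d. standard Gaussians is therefore $O_P(1/n)$. By Pinsker's inequality, we can couple them to agree, with probability tending to one, with initial pieces of $J$ i.i.d. sequences. Lemma 3 applies to those sequences.

*Step 3: Regularity.* Consider one segment, and let $V$ be the operator $V_t$ at its start. Equip $\mathcal H_k$ with $\|\cdot\|_V$, and put $g[u]\doteq\sqrt N\,g(x(u))/\sigma_M$. A round is then one observation with unit noise. By (10) and the samples on $Z$,
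$$\sqrt N\,\|g_I\|_{C^\kappa}\le C\big(\|g\|+\sqrt N\max_Z|g_I|\big)\le C\|g\|_V.$$
This gives i), and shows that the variances $v_t$ of the rounds are bounded.

For ii), take $g_I=\sigma_MN^{-1/2}\psi$ and $g=0$ outside $I$. Here $\psi$ is an affine function times a smooth cutoff that is supported in the ball and equals one on the segment. By scaling, $\|g\|\le CN^{-1/2}n^{2\nu}\le C$. As $g$ vanishes at all earlier actions, $\|g\|_V=\|g\|$. None of these constants depends on $n$.

*Step 4: Information.* The samples on $Z$ add at most $c_0\ln n+O(1)$ to $\Gamma$, where $c_0\doteq(4\nu+2)|Z|$ does not depend on $J$. By Lemma 3.a), each segment adds $(1+o_P(1))\ln n$. Earlier stages contribute $O(1)$. At the end of the stage, therefore,
$$A_T\le\Gamma_T\le(J+c_0+o_P(1))\ln n.\tag{12}$$
By (M2) with $\delta'=1/n$, the energy $Q$ stays below $C\ln n$ with probability tending to one. Identity (9) holds for the test elements, and by (11) it changes by $O_P(1)$ when $\hat\xi$ replaces the true noise of the rounds. So, with probability tending to one, (8) holds in all rounds $t\ge n^\epsilon$, with a constant independent of $n$.

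*Step 5: Failures.* Lemma 3 shows that such a round $t$ starts with variance $v\sim1/t$ and standardized error $z=\zeta_t+o_P(1+|U_{t-1}|)$. The epistemic share is $o_P(1)$, because $\|\cdot\|\le\|\cdot\|_V$ makes it no larger than the share in the model.

After a fraction $\lambda$ of the round, the share has been divided by $1+\lambda v$, and the standardized error is
$$\frac{z+\sqrt v\,S}{\sqrt{1+\lambda v}}.$$
Here $S$ is $N^{-1/2}$ times the partial sum of the noise in the round. By the Gaussian maximal inequality, $|S|\le\ln n$ throughout the stage with probability tending to one. Then $\sqrt v\,S\to0$ for $t\ge n^\epsilon$.

Hence all steps of a round with $t\ge n^\epsilon$ and $\zeta_t=-\beta'$ fail, unless $|U_{t-1}|$ exceeds a level that tends to infinity. The weights $a$ of a round sum to a number in $[v/(1+v),v]$. Since $\sum_{t\le n}U_t^2/t\sim\ln n$, the exceptional rounds have total weight $o_P(\ln n)$. Each segment thus contributes failures of weight at least $(\theta(1-\epsilon)-o_P(1))\ln n$. With (12),
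$$\mathcal R_T\ge\frac{J\,\theta\,(1-\epsilon)}{J+c_0}-o_P(1).$$
Choose $\theta$ close to $1/\beta^2$, $\epsilon$ small, $J$ large, and finally $n$ large. ∎

For the SE kernel, the sum rule excludes any such rule. This remains true if the rule is told $f$ up to an arbitrarily small random perturbation.

**Theorem 4 (Gaussian rate for almost every SE function).** Let $k$ be the SE kernel, and fix any rule. For almost every $f\in\mathcal H_k$, almost surely
$$\mathcal R_T\to2\Phi(-\beta)\le\frac\delta2,\qquad\sup_{x\in\mathcal X}\frac{|\mu_T(x)-f(x)|}{\sigma_{\rm GP}(x)}=o\big(\sqrt{\Gamma_T}\big).\qquad\square$$

The second statement says that the factor $\sqrt{\Gamma_T}$ in the adaptive bound of [3] is of too large an order for almost every $f$, whatever the algorithm.

*Proof.* Fix $f_0\in\mathcal H_k$ and $\varepsilon\in(0,1]$. Let $f=f_0+f_1$, where the coefficients $\langle f_1,e_\alpha\rangle$ are independent centered Gaussians with variances $c_\alpha\doteq\varepsilon^2(1+|\alpha|)^{-d-1}$. These are summable, so $f_1\in\mathcal H_k$.

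Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_{t-1}$. Given $\mathcal F_t$, the function $f_1$ has the usual Gaussian posterior, since the rule does not enter the likelihood. Let $m_t'$ and $v_t'$ be the conditional mean and variance of $\langle\phi_t,f_1\rangle$. Put
$$z_t'\doteq\frac{m_t'-\langle\phi_t,f_1\rangle}{\sqrt{v_t'}},\qquad a_t'\doteq\frac{v_t'}{1+v_t'},\qquad\Gamma_T'\doteq\sum_{t\le T}\ln(1+v_t').$$
Since $0<c_\alpha\le1$, we have $0<v_t'\le v_t$.

*Step 1: The two models gain the same information.* For a finite set $S$ of multi-indices, let $D_S$ be the corresponding principal minor of $\Sigma_T$. By the Cauchy–Binet formula,
$$e^{\Gamma_T}=\sum_SD_S,\qquad e^{\Gamma_T'}=\sum_SD_S\prod_{\alpha\in S}c_\alpha.$$
Under the probabilities $D_Se^{-\Gamma_T}$, the event $\alpha\in S$ has probability $P_\alpha$, by Cramer's rule. Jensen's inequality gives $\Gamma_T-\Gamma_T'\le\sum_\alpha P_\alpha\ln(1/c_\alpha)$. As $\ln(1/c_\alpha)=o(|\alpha|)$ and $P_\alpha\le1$, the sum rule (4) shows that this is $o(\Gamma_T)$. Consequently,
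$$\sum_{t\le T}(a_t-a_t')\le\sum_{t\le T}\frac{v_t-v_t'}{1+v_t}\le\Gamma_T-\Gamma_T'=o(A_T).\tag{13}$$
In particular, $\operatorname{Av}_T(1-v_t'/v_t)\to0$.

*Step 2: The empirical law of $z_t'$.* Let $F$ be 1-Lipschitz, with $|F|\le1$ and zero standard Gaussian mean. For $s<t$, the pair $(z_s',z_t')$ is Gaussian given $\mathcal F_t$, with $z_t'$ standard and some covariance $\rho_{st}$. As $z_s'-\rho_{st}z_t'$ is conditionally independent of $z_t'$,
$$\big|\mathbb E[F(z_s')F(z_t')\mid\mathcal F_t]\big|\le|\rho_{st}|.$$
Observing $y_t$ lowers the conditional variance of $z_s'$ by $a_t'\rho_{st}^2$. Hence $\sum_{t>s}a_t'\rho_{st}^2\le1$.

Put $\chi_t\doteq a_t'\,\mathbb 1\{\sum_{s<t}a_s'<n\}$. These weights are $\mathcal F_t$-measurable and sum to at most $n+1$. The Cauchy–Schwarz inequality gives $\sum_{t>s}\chi_t|\rho_{st}|\le\sqrt{n+1}$, and so
$$\mathbb E\Big[\Big(\sum_t\chi_tF(z_t')\Big)^2\Big]\le(n+1)+2(n+1)^{3/2}.$$
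By the Borel–Cantelli lemma, the sum is almost surely $o(n)$ along $n=j^4$. Boundedness of $F$ fills the gaps between these values. With (13), we get $\operatorname{Av}_T(F(z_t'))\to0$. Using countably many $F$, the weighted empirical law of $z_t'$ converges almost surely to $\mathcal N(0,1)$.

*Step 3: From $z_t'$ to $z_t$.* Let $\tilde y_t\doteq\langle\phi_t,f_1\rangle+\xi_t$, and let $m_t$ be the prediction of $\tilde y_t$ from $\tilde y_1,\dots,\tilde y_{t-1}$ under the nominal GP. Let $G\succeq G'$ be the Gram matrices of the two priors, divided by $\sigma_M^2$. Cholesky factorization gives
$$\sum_{t\le T}\frac{(\tilde y_t-m_t)^2}{1+v_t}=\tilde y^\top(I+G)^{-1}\tilde y\le\tilde y^\top(I+G')^{-1}\tilde y=\sum_{t\le T}\iota_t^2,$$
where $\iota_t\doteq(\tilde y_t-m_t')/\sqrt{1+v_t'}$ is standard Gaussian given $\mathcal F_t$. With $\ell_t\doteq m_t'-m_t$, this reads
$$\sum_{t\le T}\frac{\ell_t^2}{1+v_t}\le\sum_{t\le T}\frac{v_t-v_t'}{1+v_t}\,\iota_t^2-2\sum_{t\le T}\frac{\ell_t\sqrt{1+v_t'}}{1+v_t}\,\iota_t.$$
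By (M1) and (13), the left side is $o(A_T)$. Equivalently, $\operatorname{Av}_T(\ell_t^2/v_t)\to0$.

The function $f_0$ contributes the bias $b_t\doteq-\langle\phi_t,V_{t-1}^{-1}f_0\rangle$. Identity (3) with zero noise gives $\sum_ta_tb_t^2/v_t\le\|f_0\|^2$. By linearity of the GP mean,
$$z_t=\sqrt{v_t'/v_t}\;z_t'+(b_t-\ell_t)/\sqrt{v_t}.$$
Thus the weighted empirical law of $z_t$ also converges to $\mathcal N(0,1)$.

*Step 4: Conclusion.* By Lemma 2, $\operatorname{Av}_T(|\vartheta_t-\beta|)\to0$. Hence $\mathcal R_T\to2\Phi(-\beta)\le e^{-\beta^2/2}=\delta/2$.

Weak convergence also gives $\liminf_T\operatorname{Av}_T(z_t^2)\ge1$. Lemma 1.c) then forces $\operatorname{Av}_T(z_t^2)\to1$ and $Q_T=o(\Gamma_T)$. The second claim follows from $|h_T(x)|\le\sqrt{Q_T}\,\sigma_{\rm GP}(x)$. Fubini's theorem yields the statement in the form of Definition 2. ∎

We now return to safe BO with the constraint $f\le0$.

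**Corollary 1 (Constraint violations).** Let $k$ be the SE kernel. Suppose that each action is either safe or satisfies $\mu_{t-1}(x_t)+\eta_{\rm WK}(x_t)\le0$, as in [1, Alg. 1]. For every $f$, the weighted share of unsafe actions is almost surely at most $1/\beta^2+o(1)$. For almost every $f$, it is at most $\delta/4+o(1)$, and the unweighted violations satisfy
$$\sum_{t\le T}\max\{f(x_t),0\}^2\le\big(\delta/4+o(1)\big)\,\sigma_M^2\,\Gamma_T.\qquad\square$$

*Proof.* An unsafe action satisfies $0<f(x_t)\le\sigma_M\sqrt{v_t}\,(-z_t-\vartheta_t)$, so it is a failure with $z_t<0$. Theorem 1 gives the first claim. For almost every $f$, the preceding proof shows that the weighted law of $(z_t,\vartheta_t)$ converges, with second moments, to that of $(\xi_1,\beta)$. The remaining claims follow from $v_t\sim a_t$, because $\Phi(-\beta)$ and $\mathbb E[\max\{\xi_1-\beta,0\}^2]$ are both at most $\frac12e^{-\beta^2/2}=\delta/4$. ∎

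## V. NUMERICAL EXAMPLE

We evaluate the limits for the SE kernel with the parameters $B=3$ and $\delta=0.001$ of [1], for which $\beta\approx3.899$. The numbers below come from the theorems, not from simulation.

The nominal failure rate is $0.1\%$. For every algorithm and almost every $f$, the long-run rate is $2\Phi(-\beta)\approx0.0097\%$. The worst-case rate is $1/\beta^2\approx6.58\%$, about $66$ times the nominal one.

For instance, let $\zeta_t=-3.95$ at every sixteenth step and $\zeta_t=0$ otherwise. This is a script, since $3.95^2/16<1$. By Theorem 2, for each $f$ there is a rule under which the bound fails at every sixteenth step with probability tending to one.

The proofs of Theorems 1 and 2 apply to any factor $\beta>1$. The smallest factor that guarantees a long-run rate of $0.1\%$ for all rules and all $f$ is therefore $\delta^{-1/2}\approx31.6$. This is the factor that Chebyshev's inequality gives for fixed inputs when only the noise variance is known.

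## VI. CONCLUSIONS

We determined the long-run failure rate of the Wiener kernel error bound at the executed actions. For the SE kernel, its worst case is $1/\beta^2$, but each algorithm exceeds the Gaussian rate only on a negligible set of functions. For Matérn kernels with $\nu>1$, one algorithm reaches $1/\beta^2$ on the whole RKHS.

These statements are asymptotic in the information gain, which grows slowly, and they do not certify an individual step. The rules of Theorems 2 and 3 are constructed to cause failures, and we do not claim that the upper confidence bound rule of [1] behaves like them. The exact worst-case rate for Matérn kernels with $\nu\le1$ or $B<\beta$ remains open.

## APPENDIX

### A. Proof of Lemma 3

All estimates hold almost surely, with constants that depend only on the noise sequence, the script, $\kappa$, and $C$. We write $\tau=\tau_t$.

*Step 1: The design converges.* The law of the iterated logarithm gives $U_t^2=O(\ln\tau)$. Hence $|\Delta_t|\le t^{-1/2+o(1)}$. Under (7), we have $\bar u_{t+1}=\bar u_t+\Delta_t/(t+1)$. A reset at time $t$ leaves $|\bar u_{2t}|\le1/2$. As $\sum_s|\Delta_s|/s<\infty$, a sufficiently late reset is the last one. So there are finitely many resets, and $\bar u_t$ has a limit $u_\infty$.

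Put $w_t\doteq u_t-u_\infty$. Then $|w_t|$ and $|\bar w_t|$ are at most $t^{-1/2+o(1)}$, and
$$\sum_{s\le t}|w_s|^\kappa\le t^{1-\kappa/2+o(1)},\qquad\sum_s(1+|\xi_s|)\,|w_s|^{1+\kappa}<\infty.\tag{14}$$

*Step 2: Two sums.* For $r\ge0$ and bounded deterministic $b_s$, we claim that
$$\sum_{s\le t}\frac{\tau_s^r\,(U_s^2-1)}s=o(\tau^{r+1}),\qquad\sum_{s\le t}\frac{\tau_s^r\,b_sU_s}s=o(\tau^{r+1}).\tag{15}$$
For $s\le s'$, we have $\operatorname{Cov}(U_s,U_{s'})=\sqrt{s/s'}$ and $\operatorname{Cov}(U_s^2,U_{s'}^2)=2s/s'$. Both sums therefore have variance $O(\tau^{2r+1})$. The Borel–Cantelli lemma proves (15) along $t_j=\lceil e^{j^2}\rceil$. Between $t_j$ and $t_{j+1}$, the summands are dominated by $C\tau_s^r(1+U_s^2)/s$. These terms sum to $o(\tau^{r+1})$, by the first estimate along the subsequence. This proves (15), and $r=0$ gives $\sum_{s\le t}U_s^2/s\sim\ln t$.

Let $S^{uu}_t\doteq\sum_{s\le t}(u_s-\bar u_t)^2$ and $S^{u\xi}_t\doteq\sum_{s\le t}(u_s-\bar u_t)\xi_s$. After the last reset,
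$$S^{uu}_{t+1}-S^{uu}_t=\frac{\tau^{2p}(\zeta_{t+1}-U_t)^2}{t+1},\qquad S^{u\xi}_{t+1}-S^{u\xi}_t=\frac{\tau^p(U_t^2-\zeta_{t+1}U_t)+t\,\Delta_t\xi_{t+1}}{t+1}.$$
Use (15), summation by parts for the terms $\zeta_t^2$, and $1+m=(2p+1)/(p+1)$. The terms $\Delta_t\xi_{t+1}$ contribute $o(\tau^{p+1})$ by (M1). We obtain
$$S^{uu}_t\sim\frac{\tau^{2p+1}}{p+1},\qquad S^{u\xi}_t\sim\frac{\tau^{p+1}}{p+1}.\tag{16}$$

*Step 3: Proof of a).* We apply i) and ii) at $u'=u_\infty$. The weights $q_s\doteq1/t+\Delta_t(u_s-\bar u_t)/S_t^{uu}$ reproduce affine functions at $u_{t+1}$. By (16),
$$|q|^2=\frac1t+\frac{\Delta_t^2}{S_t^{uu}}\sim\frac1t.$$
By i) and (14), their residual in (2) has norm at most
$$C\Big(|w_{t+1}|^\kappa+\sum_s|q_s||w_s|^\kappa\Big)\le t^{-\kappa/2+o(1)}+O\big(|\Delta_t|/S_t^{uu}\big)=o(t^{-1/2}).$$
Hence $tv_{t+1}\le1+o(1)$.

Let $q^\star$ be the minimizer in (2). Testing its residual with $g_0$ gives $\sum_sq_s^\star\,g_0[u_s]\to1$. As $\sum_{s\le t}g_0[u_s]^2=t+O(1)$, the Cauchy–Schwarz inequality yields
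$$t\,v_{t+1}(1-\pi_{t+1})=t|q^\star|^2\ge1-o(1).$$
This proves a).

*Step 4: Proof of b).* By i) and (8), there are numbers $c,b$ with $h[u_s]=c+bw_s+O(\sqrt\tau\,|w_s|^\kappa)$ for $s\le t+1$. Also, $|h[u_s]|=O(\sqrt\tau)$ for $s\le t$. Insert $g_0$ and $g_1$ into (8) and use (14):
$$\sum_{s\le t}(\xi_s-c-bw_s)=O\big(t^{1-\kappa/2+o(1)}\big),\qquad\sum_{s\le t}(\xi_s-c-bw_s)\,w_s=O(\sqrt\tau).$$
Subtracting $\bar w_t$ times the first relation from the second gives $S_t^{u\xi}-bS_t^{uu}=O(\sqrt\tau)$. By (16), $b\,\tau^p\to1$. The first relation also gives $c+b\bar w_t=U_t/\sqrt t+o(t^{-1/2})$. Since $w_{t+1}=\bar w_t+\Delta_t$,
$$\sqrt t\,h[u_{t+1}]=U_t+b\,\tau^p(\zeta_{t+1}-U_t)+o(1)=\zeta_{t+1}+o(1+|U_t|).\qquad∎$$
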